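# Optimal Planning for Principals with Diverse Time Preferences Requires Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that serves several principals, and respects the usual axioms of aggregation, maximizes a weighted sum of their discounted values. If the principals share a discount factor, planning is a linear program. This paper determines what planning costs when they do not. Deciding whether the optimal welfare is nonnegative is shown to be EXPTIME-complete, even for two principals with the same reward function. Two unconditional dichotomies are then proved for the choice of an optimal action. A class of finite groups admits polynomial-time planning exactly when its discount factors are polynomially spaced. A fixed population with finitely many rational atoms admits it exactly when it has no continuous part. Planning with the hyperbolic discount $1/(1+t)$ is EXPTIME-hard in a single fixed environment. The main tool is a simulation of arbitrary computation by Bellman updates, built on a quadratic scoring rule, which also settles the threshold problem for finite-horizon MDPs. Finally, a random clock is shown to restore tractability at inverse-polynomial accuracy.

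## 1 Introduction

Much of the appeal of the Markov decision process (MDP) is computational. Once an objective is written as a discounted sum of Markovian rewards, an optimal policy can be found in polynomial time, however long the effective horizon [15]. Pitis [16] showed that this form is not preserved when objectives with different discount factors are aggregated. He also showed how to recover it by adding one number per objective to the state. This settles how the aggregate can be represented, but leaves open whether an agent can act on it.

Existing results give some reason for optimism. Feinberg and Shwartz [8] proved that a sum of differently discounted values has an optimal policy that is eventually stationary, and gave an algorithm to find it. Bahmani et al. [2] recently showed that the optimal welfare can be computed in polynomial time if the discount factors are "reasonably spaced". Without that assumption, their bounds leave the problem anywhere between P and EXPTIME. The assumption excludes any two distinct, exponentially long horizons. It also says nothing about the continuous populations behind gamma and hyperbolic discounting [7, 19].

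This paper closes the gap. The welfare problem is EXPTIME-complete for two principals who agree about everything except time. The spacing assumption is necessary as well as sufficient for choosing optimal actions in polynomial time. Every atomless population of discount factors requires exponential time. None of these results depends on an unproved complexity assumption. Along the way, we answer a question left open by Balaji et al. [3] about ordinary finite-horizon MDPs.

Section 2 shows by example how disagreement about time creates a deadline. Section 3 turns deadlines into computations and states the main results. Section 4 shows what approximation recovers. Section 5 discusses related work, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Motivation: The Accidental Alarm Clock

A household robot works for Alice and Bob. It can do a certain chore once, on any day. The chore costs each of them 10 on that day and pays each of them 12 on the next. Alice has discount factor $0.9$ and wants it done at once. Bob has discount factor $0.5$ and wants it never done. If the robot does it on day $t$, their total value is $f(t)=0.8\,(0.9)^t-4\,(0.5)^t$:

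| $t$ | 0 | 2 | 4 | 5 | **6** | 7 | 8 | never |
|---|---|---|---|---|---|---|---|---|
| $f(t)$ | $-3.200$ | $-0.352$ | $0.275$ | $0.347$ | **0.363** | $0.351$ | $0.329$ | $0$ |

The optimal plan is to act on day 6, although nothing in the environment or in either objective refers to that day. Disagreement has set an alarm clock. With suitable $K$-bit numbers, the alarm can be set for a day exponential in $K$.

Now let the payoff of the chore depend very slightly on where the robot is standing. The robot will still act when the alarm rings, and will spend the intervening days getting into position. It therefore faces a finite-horizon problem of exponential length. We will see that the value of such a problem can encode any computation of that length.

## 3 Impossibility of Efficient, Optimal Aggregation

**Notation.** An *environment* has a finite state set $\mathcal S$, finite action sets, a rational transition kernel $P$ and a start state. Policies $\Pi$ may be randomized and history dependent. Numbers in the input are rationals written in binary, and $N$ is the length of the input. Algorithms are deterministic Turing machines.

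### 3.1 Planning with aggregated preferences

Principal $i\in\{1,\dots,n\}$ has a reward function $R_i$ and a discount factor $\gamma_i\in[0,1)$. By Harsanyi's theorem [11], a Pareto indifferent expected-utility aggregate is a weighted sum of individual values, up to a constant. Absorbing the weights into the rewards, we define the *welfare*

$$W(\Pi)=\sum_{i=1}^n\mathbb E^\Pi\sum_{t\ge0}\gamma_i^t\,R_i(s_t,a_t).$$

We also consider a *population* with a common reward $R$, whose discount factors follow a fixed probability measure $\mu$ on $[0,1)$. Its welfare is

$$W(\Pi)=\mathbb E^\Pi\sum_{t\ge0}d(t)\,R(s_t,a_t),\qquad d(t)=\int\gamma^t\,d\mu(\gamma).$$

Here $\mu$ is not part of the input. The uniform measure gives the hyperbolic discount $d(t)=1/(1+t)$. If $d$ is not summable, we admit only instances in which the number of nonzero rewards on a trajectory is bounded. All of our hard instances have this property.

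Write $W^*=\sup_\Pi W(\Pi)$. We study two problems.

- **WELFARE:** is $W^*\ge0$? This is the SocialWelfare problem of [2].
- **ACTION:** is the supremum unchanged if policies must begin with a given action?

Principals with equal discount factors can be merged. For a list $\Gamma=(\gamma_1>\dots>\gamma_n)$, define the *spacing* $\Delta(\Gamma)=\min_i(1-\gamma_{i+1}/\gamma_i)$, with $\Delta=1$ if $n=1$. The following bound is due to [2, 8]. The Appendix recalls its short proof.

**Theorem 1 (Backward induction).** *For finitely many principals, WELFARE and ACTION can be solved in time polynomial in $N$ and $1/\Delta$. In particular, both are in EXPTIME.*

### 3.2 Representing computation

For a terminal reward $h:\mathcal S\to[-1,1]$, let $v_k(s)=\max_\Pi\mathbb E^\Pi[h(s_k)\mid s_0=s]$.

It is convenient to compute with *sweeping machines*. Such a machine has a finite control and reads a word from left to right, one symbol per step. The word ends with a marker $\#$. At each step, the current control state and symbol determine the next control state and a word, possibly empty, to append to the output. Once $\#$ has been read, the output followed by $\#$ becomes the new word to read, and the output is cleared. The first word is the binary input $w$ followed by $\#$. One absorbing control state is *accepting*.

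One sweep can carry out one step of a one-tape Turing machine. So for every such Turing machine there is a sweeping machine that accepts the same inputs, and takes $O((|w|+\tau+1)^2)$ steps to do so when the Turing machine takes $\tau$.

**Theorem 2 (Computation by Bellman updates).** *For every sweeping machine one can construct an environment, with a distinguished state $s_*$, that has the following property. From any input $w$ one can compute in polynomial time a terminal reward $h_w:\mathcal S\to[-1,1]$ of $O(|w|+1)$ bits such that, for every $k\ge0$,*

$$v_k(s_*)>0\ \text{ if the machine accepts } w \text{ within } k \text{ steps},\qquad v_k(s_*)<0\ \text{ otherwise}.$$

*Sketch of Proof.* We store the unread word as the digits of a number $x$. Up to a known scale, each working state has value $-x^2$ plus an affine function of the machine's registers. An action guesses the next digit and is charged its squared error, so the correct guess is optimal. The error left by the correct guess is the square of the remaining word, which is the quadratic term needed at the next step. The registers track the square of the output as it is written, so the next sweep can begin in the same form. ∎

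**Corollary 1.** *Deciding whether the optimal total reward of an MDP over a horizon given in binary is at least a given rational number is EXPTIME-complete, even in a fixed environment.*

**Remark 3.2.1** Balaji et al. [3] proved EXPTIME-completeness for the optimal *first action* in a finite-horizon MDP, and left the threshold question open. Bellman updates cannot subtract, so their simulation represents numbers relative to an offset that depends on the entire computation. The offset cancels when two actions are compared, but not when a value is compared with a number in the input. In Theorem 2 the offset is the bounded function $-x^2$ of the current configuration.

### 3.3 Representing deadlines

Consider principals with a common reward and aggregate discount $d$. For two principals, $d(t)=\alpha^t+\beta^t$. A *stream* is a finite sequence of rational rewards $r=(r_0,\dots,r_{L-1})$. Its *value* is the function $t\mapsto\sum_jr_j\,d(t+j)$.

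An *alarm for time $T$* is a pair of streams $r,r'$ of the same length whose values $f,g$ satisfy

$$g(T)>0,\qquad f(T)-g(T)\ \ge\ \max\{0,\ f(t)+|g(t)|\}\quad\text{for all }t\ne T.\tag{1}$$

To *attach* an alarm to an environment with terminal reward $h$, add an action `stop` to every state $s$. This action pays the stream $r+h(s)r'$ along a chain of new states and then enters an absorbing state. All other rewards are zero.

**Lemma 1 (Alarms enforce deadlines).** *Suppose an alarm for time $T$ is attached, and the process enters state $s$ of the original environment at time $t_0\le T$. The optimal welfare obtainable from there, valued at time zero, is $f(T)+g(T)\,v_{T-t_0}(s)$.*

**Lemma 2 (Disagreement creates alarms).**

*(a) Let $0<\beta<\alpha<1$ be rational and let $\Delta=1-\beta/\alpha$. For every integer $1\le T\le1/(2\Delta)$, the discount $\alpha^t+\beta^t$ has an alarm for time $T$ with streams of length two. Its size is linear in the bit length of $(\alpha,\beta)$, and it can be computed in polynomial time.*

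*(b) Let $\mu$ have infinite support and finitely many atoms, all at rational points. For infinitely many $T$, there is an alarm for time $T$ with $O(\log T)$ bits and streams of a fixed length.*

### 3.4 Impossibility results

**Theorem 3 (Completeness).**

*(a) WELFARE and ACTION are EXPTIME-complete. Both remain so for two principals with the same reward function and discount factors $\alpha$ and $\alpha^2$. For ACTION, the environment can be fixed.*

*(b) For the hyperbolic discount $1/(1+t)$, each of WELFARE and ACTION is EXPTIME-hard in a fixed environment.*

*Sketch of Proof.* Attach an alarm to the environment of Theorem 2. The sign of $W^*-f(T)$ then gives the outcome of the computation. This suffices for ACTION, and also for hyperbolic WELFARE, where $f(T)$ is a short rational number.

For two principals, $f(T)$ involves $\alpha^T$ and has exponentially many bits, so we cannot subtract it directly. Instead, we add stopping problems with alarms at $T/2,T/4,\dots,1$. Each level cancels the long terms of the level above, until only a short rational remains. ∎

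**Theorem 4 (Dichotomies).**

*(a) Let $\mathcal C$ be any class of lists of distinct rational discount factors. ACTION, restricted to lists in $\mathcal C$, can be solved in polynomial time if and only if $1/\Delta(\Gamma)$ is bounded on $\mathcal C$ by a polynomial in the bit length of $\Gamma$.*

*(b) Let $\mu$ have finitely many atoms, each with rational position and mass. If $\mu$ has finite support, ACTION for $\mu$ can be solved in polynomial time. Otherwise there are a fixed environment and a constant $c>0$ such that every correct algorithm takes at least $2^{cN}$ steps on infinitely many inputs in that environment.*

*Sketch of Proof.* Suppose a planner finishes long before the alarm rings. The machine simulated by the environment then has time to run that planner on the very instance being solved, and to make its answer wrong. ∎

**Remark 3.4.1** The condition in Theorem 4(a) is the spacing assumption of [2]. It therefore cannot be weakened for any class of discount factors.

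**Remark 3.4.2** Theorem 4(b) needs no density or smoothness. It covers every atomless population, including beta-distributed discount factors and Weitzman's gamma-distributed discount rates [19]. It does not need patient principals either: the uniform population on $[0.49,0.5]$ already requires exponential time.

## 4 Escaping Intractability with a Random Clock

An alarm depends on the agent's incentive to count time exactly. An agent that accepts a small loss can count approximately. The following construction combines Morris's approximate counter [14] with the randomization of maturities used by Carr [5].

### 4.1 Possibility result

**Theorem 5 (Possibility).** *For $\varepsilon\in(0,1)$ and $H\ge2$, there are integers $\tau_0,\dots,\tau_m$, with $m=O(\varepsilon^{-2}\log(H/\varepsilon))$, and a Markov chain $(k_t)$ on $\{0,\dots,m\}$ that is eventually absorbed at $m$, such that*

$$\sum_{t\ge0}\mathbb E\left|\gamma^t-\gamma^{\tau_{k_t}}\mathbf 1\{k_t<m\}\right|\le\frac{\varepsilon}{1-\gamma}\qquad\text{for all }0\le\gamma\le1-1/H.$$

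*Consequently, for any finite group of principals, a policy with welfare at least $W^*-4\varepsilon\sum_i\|R_i\|_\infty/(1-\gamma_i)$ can be computed in time polynomial in $N$ and $1/\varepsilon$.*

Once the clock is added to the state, every principal's objective is approximately the undiscounted total of a Markovian reward. These rewards can simply be summed. The size of the clock depends on neither the environment nor the number of principals.

### 4.2 The limits of precision

The welfare differences in Theorem 3 are doubly exponentially small. One might therefore hope for an algorithm that, like linear programming, is polynomial in $\log(1/\varepsilon)$. Alarms rule this out too, unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** *Approximating $W^*$ to within an additive error given in binary is NP-hard, even for two principals with the same reward function.*

## 5 Discussion and Related Work

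**State expansion.** The expansion in [16] makes the optimal policy a function of the state and the current aggregation weights. Theorem 3 shows that evaluating this function takes exponential time in the worst case, even at the initial weights. Constant discount factors are a special case of the state-action dependent discounts in [16], so the lower bound holds in that setting too.

**Diverse time preferences.** The conflict between aggregation and stationarity is well known in economics [13, 21]. Weighted and constrained MDPs with several discount factors are studied in [6, 8]. Besides their polynomial-time algorithm, Bahmani et al. [2] prove NP-hardness when policies are required to be stationary. Our lower bounds place no restriction on policies. Gan et al. [9] prove EXPTIME-hardness of computing equilibria between an agent's successive selves when the discount factor follows a time-varying schedule. Here all discount factors are constant and the agent can commit.

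**Long horizons.** The complexity of MDPs with a binary horizon was raised in [15]. Lemmas 1 and 2(a), combined with [3], would already give hardness of ACTION for two principals in growing environments. WELFARE needs both Theorem 2 and the cancellation argument. Haase and Kiefer [10] point out a similar difficulty with short thresholds in cost-bounded reachability.

**Techniques.** Storing a tape in well-separated digits follows Siegelmann and Sontag [17]. The quadratic score is Brier's [4], and its use to elicit a computation from a reward maximizer is the idea behind rational proofs [1]. The self-similarity of the parabola under digit extraction also underlies Yarotsky's squaring networks [20]. Theorem 4 uses diagonalization in the manner of the time hierarchy theorem [12]. Proposition 1 uses the prime-cycle encoding of Stockmeyer and Meyer [18].

## 6 Conclusion and Future Work

A disagreement about time between two otherwise identical principals takes optimal planning from polynomial time to EXPTIME-completeness. For finite groups, the spacing of the discount factors determines exactly when optimal actions can be chosen efficiently. For atomless populations they never can. A general-purpose efficient planner must therefore approximate, and a random clock gives one way of doing so for finite groups.

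Several questions remain. Our environments are stochastic, and the deterministic case is not addressed. Populations with infinitely many atoms are not classified. We also give no matching upper bound for continuous populations, whose values need not be rational.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $A_0(s)$ contain all actions at $s$. For $i=1,\dots,n$, let $V_i$ be principal $i$'s optimal value when actions are restricted to $A_{i-1}$. Define

$$D_i(s,a)=R_i(s,a)+\gamma_i\sum_{s'}P(s'\mid s,a)V_i(s')-V_i(s),$$

and let $A_i(s)=\{a\in A_{i-1}(s):D_i(s,a)=0\}$. These sets are nonempty. Each $V_i$ is the value of a deterministic stationary policy and is found by linear programming, so all these numbers have polynomial bit length. By telescoping,

$$W(\Pi)=\sum_iV_i(s_0)+\mathbb E^\Pi\sum_t\sum_i\gamma_i^tD_i(s_t,a_t).$$

For each $(s,a)$, the first nonzero $D_i(s,a)$, if there is one, is negative. Also $\gamma_j^t\le(1-\Delta)^t\gamma_i^t$ for $j>i$. Hence there is $\kappa=\mathrm{poly}(N)/\Delta$ such that $\sum_i\gamma_i^tD_i(s,a)\le0$ for all $t\ge\kappa$, with equality for $a\in A_n(s)$.

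Backward induction over the first $\kappa$ steps now solves both problems, using numbers of $\kappa\cdot\mathrm{poly}(N)$ bits. Finally, $\Delta\ge2^{-O(N)}$. ∎

### A.2 Proof of Theorem 2 and Corollary 1

**Encoding.** Identify the symbols, including $\#$, with distinct positive multiples of 3. Choose an integer $B\ge11$ that exceeds every symbol by at least 2. For a word $u$, let $[u]=\sum_{i\ge1}u_iB^{-i}\in[0,1)$.

A configuration $C$ consists of a control state $q$, an unread word ending in $\#$, and the output $o$ of the current sweep. Let $x\in(0,1)$ encode the unread word. Put $y=[o]$ and $\eta=B^{-|o|}$, and define the register vector

$$z=\big(y,\ \eta,\ y^2,\ y\eta,\ \eta^2,\ (z_p)_p\big),\qquad z_p=\mathbf 1\{p=q\},$$

where $p$ ranges over control states. All coordinates of $z$ lie in $[0,1]$.

The *scores* of $C$ are

$$\Phi_0=-x^2,\qquad\Phi_1=-(x-1)^2,\qquad\Phi_{i,\pm}=-x^2\pm z_i,$$

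with one pair for each coordinate $i$ of $z$. Write a general score as $\Phi_j=-(x-c_j)^2+\varphi_j(z)$, where $c_j\in\{0,1\}$ and $\varphi_j$ is zero or a signed coordinate. Every score lies in $[-2,1]$.

**One step as a maximum.** A *guess* is a pair $(p,b)$ of a control state and a symbol. Let $u$ be the word that the machine writes on reading $b$ in state $p$. Let $Z_{p,b}(z)$ be the register vector that would result from this transition.

- If $b\ne\#$, then $y'=y+\eta[u]$ and $\eta'=\eta B^{-|u|}$. The three quadratic registers are therefore updated linearly in $z$.
- If $b=\#$, the registers are reset to constants, and the new unread word is encoded by $X_p=y+\eta[u\#]$. Both $X_p$ and $X_p^2$ are linear in $z$.

In either case $Z_{p,b}$ is affine. Its coordinates lie in $[0,1]$ on every configuration, whether or not the guess is correct. Define

$$E_{j,p,b}=\varphi_j(Z_{p,b}(z))-3(1-z_p)-\begin{cases}(Bx-b-c_j)^2,&b\ne\#,\\ (Bx-b)^2+(X_p-c_j)^2,&b=\#.\end{cases}$$

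We claim that the next configuration $C'$ satisfies

$$\Phi_j(C')=\max_{p,b}E_{j,p,b}.\tag{2}$$

Let $a$ be the true next symbol. Then $Bx=a+\tilde x$, where $\tilde x\in[0,1)$ encodes the rest of the word and is zero if $a=\#$. The correct guess $(q,a)$ therefore gives exactly $\Phi_j(C')$, which is at least $-2$.

If $p\ne q$, then $E_{j,p,b}\le1-3=-2$. If $b\ne a$, then $|a-b|\ge3$, so the square containing $Bx$ is at least 4 and $E_{j,p,b}\le-3$. This proves (2).

**The maximum as a Bellman update.** Each $E_{j,p,b}$ has the form

$$-(Bx-\kappa)^2+\sum_i\ell_iz_i+\text{const},\qquad 0\le\kappa\le B-1.$$

Moreover $\|\ell\|_1\le11$. The penalty contributes 3. If $b\ne\#$, the register update contributes at most 4. If $b=\#$, the register update is constant and $(X_p-c_j)^2$ contributes at most 8.

Comparing the coefficients of $x^2$, $x$ and each $z_i$ gives

$$E_{j,p,b}=B\kappa\,\Phi_1+\sum_{i:\,\ell_i\neq0}|\ell_i|\,\Phi_{i,\operatorname{sgn}\ell_i}+\big(B^2-B\kappa-\|\ell\|_1\big)\Phi_0+\rho_{j,p,b},$$

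where the rational constant $\rho_{j,p,b}$ does not depend on $C$. The coefficients sum to $B^2$. They are nonnegative, because $B^2-B\kappa\ge B\ge11$. So there are rational probability distributions $\pi(\cdot\mid j,p,b)$ on score indices such that

$$\Phi_j(C')=\max_{p,b}\Big\{\rho_{j,p,b}+B^2\sum_{j'}\pi(j'\mid j,p,b)\,\Phi_{j'}(C)\Big\}.\tag{3}$$

**The environment.** Let $\lambda=1/(2B^2)$, and let $M\ge2$ be an integer bounding all $|\rho_{j,p,b}|$. The states are the score indices and three more states $\oplus,\ominus,\circ$. The state $\circ$ is absorbing. Each of $\oplus$ and $\ominus$ stays put with probability $\lambda$ and otherwise moves to $\circ$.

At a score index $j$, the actions are the guesses. Action $(p,b)$ moves:

- to index $j'$ with probability $\pi(j'\mid j,p,b)/2$;
- to $\oplus$ or $\ominus$, according to the sign of $\rho_{j,p,b}$, with probability $\lambda|\rho_{j,p,b}|/M$;
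- to $\circ$ with the remaining probability.

Let $C_k$ be the configuration after $k$ steps on input $w$. Set $h_w(j)=\Phi_j(C_0)/M$, $h_w(\oplus)=1$, $h_w(\ominus)=-1$ and $h_w(\circ)=0$. This takes $O(|w|+1)$ bits.

Clearly $v_k(\oplus)=\lambda^k$, $v_k(\ominus)=-\lambda^k$ and $v_k(\circ)=0$. Since $1/2=\lambda B^2$, induction using (3) gives

$$v_k(j)=\lambda^k\,\Phi_j(C_k)/M.$$

Let $s_*$ be the index of the score $-x^2+z_{\mathrm{acc}}$, where $z_{\mathrm{acc}}$ indicates the accepting control state. Since $0<x<1$, this score is positive in the accepting state and negative in all others. This proves Theorem 2. ∎

For Corollary 1, take a sweeping machine for an EXPTIME-complete language and a sufficiently large horizon $T$ of polynomial bit length. With $R(s,a)=\sum_{s'}P(s'\mid s,a)h_w(s')-h_w(s)$, the optimal $T$-step total reward from $s_*$ is $v_T(s_*)-h_w(s_*)$. Use the threshold $-h_w(s_*)$. Membership in EXPTIME follows by backward induction. ∎

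### A.3 Proofs of Lemmas 1 and 2

**Lemma 1.** Stopping at time $T$ pays at least $f(T)-g(T)$ in every state. Stopping at $t\ne T$ pays at most $f(t)+|g(t)|$, and never stopping pays zero. By (1), any policy is weakly improved on every trajectory by making it stop at $T$, continuing arbitrarily until then if it would have stopped earlier. A policy that stops at $T$ earns $f(T)+g(T)\,\mathbb Eh(s_T)$, and $g(T)>0$. ∎

**A criterion for alarms.** Let $f$ and $e$ be values of streams, where $f(t)\to0$ and $e$ is positive and nonincreasing. Suppose that, for some rational $\theta>0$,

$$f(t+1)-f(t)\ \begin{cases}\ge\theta e(t),&t<T,\\ \le-\theta e(t),&t\ge T.\end{cases}\tag{4}$$

Put $g=\theta e/2$. For $t\ne T$, we have $f(T)-f(t)\ge\theta e(\min\{t,T\})\ge g(t)+g(T)$. Letting $t\to\infty$ also gives $f(T)\ge g(T)$. So $f$ and $g$ satisfy (1).

**Lemma 2(a).** The stream $(r_0,r_1)$ has value $(r_0+r_1\alpha)\alpha^t+(r_0+r_1\beta)\beta^t$. Every rational combination of $\alpha^t$ and $\beta^t$ arises in this way.

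Let $\omega=\beta/\alpha=1-\Delta$. Since $\omega^{T-1}\ge1/2$, the interval $[\omega^T,\omega^{T-1}]$ has length at least $\Delta/2$. Choose a dyadic rational $c$ of $O(\log(1/\Delta))$ bits in its middle third. Repeated squaring with rounding finds one in polynomial time. Set

$$f(t)=\frac{c\,\alpha^t}{1-\alpha}-\frac{\beta^t}{1-\beta},\qquad e(t)=\alpha^t.\tag{5}$$

Then $f(t+1)-f(t)=\alpha^t(\omega^t-c)$, so (4) holds with $\theta=\Delta/6$. ∎

**Lemma 2(b).** Let $\gamma_1,\dots,\gamma_J$ be the atoms of $\mu$, and put $d\nu=\prod_i(\gamma-\gamma_i)^2\,d\mu$. This measure is nonzero and atomless. Its moment sequence $\tilde d(t)=\int\gamma^td\nu$ is the value of a fixed stream. The same is true of

$$e(t)=\tilde d(t)-\tilde d(t+1)=\int\gamma^t(1-\gamma)\,d\nu,$$

which is positive and nonincreasing.

By Cauchy–Schwarz, the ratios $\varrho_t=e(t+1)/e(t)$ are nondecreasing. Their limit is $\lim_te(t)^{1/t}=\gamma_*$, the largest point of the support of $\nu$.

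We claim that $\varrho_T-\varrho_{T-1}\ge T^{-3}$ for infinitely many $T$. Otherwise $\gamma_*-\varrho_t=O(t^{-2})$, and

$$e(t)/\gamma_*^t=e(0)\prod_{u<t}(\varrho_u/\gamma_*)$$

has a positive limit. By dominated convergence, that limit equals $(1-\gamma_*)\,\nu(\{\gamma_*\})=0$, a contradiction.

For such a $T$, choose a rational $c$ of $O(\log T)$ bits in the middle third of $[\varrho_{T-1},\varrho_T]$, and set

$$f(t)=\tilde d(t+1)-c\,\tilde d(t).\tag{6}$$

Then $f(t)\to0$ and $f(t+1)-f(t)=e(t)(c-\varrho_t)$. So (4) holds with $\theta=1/(3T^3)$. Both streams have length $2J+2$. ∎

### A.4 Proof of Theorem 3

Membership in part (a) is Theorem 1. For hardness, fix a sweeping machine for an EXPTIME-complete language, together with its environment from Theorem 2. Given $w$, choose $K\ge2$, polynomial in $|w|$, so that the machine accepts within $2^K-1$ steps if it accepts at all. Put $T=2^K$.

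**ACTION.** Attach an alarm for time $T$. Add a start state with two actions of zero reward: `run` leads to $s_*$ and `pass` leads to $\circ$. By Lemma 1, their optimal welfares are

$$f(T)+g(T)\,v_{T-1}(s_*)\qquad\text{and}\qquad f(T).\tag{7}$$

So `run` is optimal exactly when the machine accepts within $T-1$ steps. The transitions depend only on the machine and on the length of the streams.

For part (a), take $\alpha=1-2^{-K-1}$ and $\beta=\alpha^2$. Then $1/(2\Delta)=T$, and Lemma 2(a) supplies the alarm.

**Hyperbolic discounting.** In the proof of Lemma 2(b), we now have $\tilde d(t)=1/(t+1)$ and $\varrho_t=(t+1)/(t+3)$. Thus

$$\varrho_T-\varrho_{T-1}=\frac{2}{(T+2)(T+3)}\ge T^{-3}\qquad\text{for every }T\ge3.$$

Take $c$ to be the midpoint of $[\varrho_{T-1},\varrho_T]$. Both the alarm and the rational number $f(T)$ in (6) can then be computed in polynomial time. Hardness of ACTION follows from (7).

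For WELFARE, delete `pass` and give `run` the reward $-f(T)$. Then $W^*=g(T)v_{T-1}(s_*)$. This proves part (b).

**WELFARE for two principals.** Keep $\alpha=1-2^{-K-1}$ and $\beta=\alpha^2$. For $0\le k\le K$, take the alarm (5) for time $2^k$ and multiply both streams by $1-\alpha^2$. Call the resulting values $f_k$ and $g_k$. Then

$$f_k(t)=c_k\alpha^t-\alpha^{2t},$$

where $c_k>0$ has $O(K)$ bits. By (4), $f_k$ increases up to time $2^k$ and then decreases to zero.

*Auxiliary problems.* For each $k<K$ and $r\in\{0,1,2\}$, we build a stopping problem. The agent reaches a waiting state at a time $\tau\ge1$ that it cannot influence. From then on it may wait, or stop and receive the stream with value $f_k$. Its optimal welfare is

$$G_{k,r}=\mathbb E\,f_k(\max\{\tau,2^k\}).$$

For $r=0$, let $\tau=1$. For $r=1,2$, let $\Pr(\tau>t)=\alpha^{rt}$. This needs one delay state: each transition, including the one into the problem at time zero, leads to the waiting state with probability $1-\alpha^r$ and to the delay state otherwise.

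For $r=1,2$, the numbers

$$p_r=1-\mathbb E\alpha^\tau=\frac{1-\alpha}{1-\alpha^{r+1}},\qquad q_r=1-\mathbb E\alpha^{2\tau}=\frac{1-\alpha^2}{1-\alpha^{r+2}}$$

are positive rationals of $O(K)$ bits. Write $u=u_k=\alpha^{2^k}$ and $c=c_k$. We have $\Pr(\tau>2^k)=u^r$, so memorylessness gives $G_{k,r}=f_k(2^k)-u^r(cp_ru-q_ru^2)$. Explicitly,

$$\begin{aligned}G_{k,0}&=cu-u^2,\\ G_{k,1}&=cu-(1+cp_1)u^2+q_1u^3,\\ G_{k,2}&=cu-u^2-cp_2u^3+q_2u^4.\end{aligned}$$

*Cancellation.* Given positive rationals $a,b$, define the positive weights

$$\xi_{k,0}=a,\qquad\xi_{k,2}=b/q_2,\qquad\xi_{k,1}=cp_2\,\xi_{k,2}/q_1.$$

Since $u_{k+1}=u^2$, the terms in $u^3$ and $u^4$ cancel in the following sum:

$$a\,u_{k+1}-b\,u_{k+1}^2+\sum_r\xi_{k,r}G_{k,r}=a'u_k-b'u_k^2,\tag{8}$$

where

$$a'=c(\xi_{k,0}+\xi_{k,1}+\xi_{k,2})>0,\qquad b'=(1+cp_1)\xi_{k,1}+\xi_{k,2}>0.$$

Start from $f_K(T)=c_Ku_K-u_K^2$, and apply (8) for $k=K-1,\dots,0$. Each application multiplies the vector $(a,b)$ by a $2\times2$ rational matrix of $O(K)$ bits. All weights therefore have polynomial bit length. Since $u_0=\alpha$, we obtain

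$$f_K(T)+\sum_{k<K}\sum_r\xi_{k,r}G_{k,r}=\Theta$$

for a rational $\Theta$ that can be computed in polynomial time.

*The instance.* The start state has a single action, with reward $-\Theta/(2(3K+1))$ for each principal. This action selects one of $3K+1$ disjoint components uniformly at random. One component is the environment of Theorem 2, entered at $s_*$, with the alarm $(f_K,g_K)$ attached. The others are the auxiliary problems, with their rewards multiplied by $\xi_{k,r}$.

The components can be optimized separately, so

$$W^*=\frac{-\Theta+f_K(T)+g_K(T)\,v_{T-1}(s_*)+\sum_{k,r}\xi_{k,r}G_{k,r}}{3K+1}=\frac{g_K(T)}{3K+1}\,v_{T-1}(s_*).$$

This is positive if $w$ is accepted and negative otherwise. ∎

### A.5 Proof of Theorem 4

The tractable cases follow from Theorem 1. The others use the following lemma.

**Lemma 3.** *Fix a stream length. There are an environment and a constant $C$ such that every algorithm $\mathcal A$ has a constant $C_{\mathcal A}$ with the following property. Suppose an alarm for time $T\ge1$ is described by $\ell$ bits, including the list of principals if that is part of the input. Then there is an instance of ACTION in this environment, with these discount factors and of size at most $C\ell+C_{\mathcal A}$, on which $\mathcal A$ errs or runs for more than $T^{1/C}/C_{\mathcal A}-\ell$ steps.*

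*Proof.* Define a Turing machine $U$ whose input $w$ encodes an algorithm $\mathcal A$, a sweeping machine $\mathcal D$, and the description of an alarm. From $\mathcal D$, the word $w$ itself, and the alarm, $U$ builds the instance used in (7). It runs $\mathcal A$ on this instance, and accepts exactly when $\mathcal A$ answers that `run` is not optimal.

Now fix $\mathcal D$ to be a sweeping machine that simulates $U$. This fixes the environment. The word $w$ has length $O(\ell+|\mathcal A|)$, and the instance has size $O(|w|)$.

Suppose $\mathcal A$ halts on this instance after $\tau$ steps. Then $U$ halts in time polynomial in $|w|+\tau$. For suitable constants, $\mathcal D$ therefore accepts within $(C_{\mathcal A}(\ell+\tau))^C-1$ steps if it accepts at all.

If $\tau\le T^{1/C}/C_{\mathcal A}-\ell$, this is at most $T-1$ steps. By (7), `run` is then optimal exactly when $\mathcal A$ says that it is not. ∎

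**Part (a).** Suppose a polynomial-time algorithm is correct on $\mathcal C$. Let $\Gamma\in\mathcal C$ have spacing $\Delta\le1/2$. Give a common reward to two principals who attain this spacing, and zero reward to all others.

Lemma 2(a) supplies an alarm for $T=\lfloor1/(2\Delta)\rfloor$, with $\ell$ linear in the bit length of $\Gamma$. By Lemma 3, $T\le\mathrm{poly}(\ell)$, where the polynomial depends only on the algorithm. Hence $1/\Delta$ is polynomially bounded on $\mathcal C$.

**Part (b).** Lemma 2(b) supplies alarms with $\ell=O(\log T)$ for infinitely many $T$. Lemma 3 then gives instances of size $N\le C'\log T+O_{\mathcal A}(1)$, where $C'$ does not depend on $\mathcal A$. On these instances a correct algorithm takes more than $T^{1/C}/C_{\mathcal A}-O(\log T)$ steps. This tends to infinity, and for large $T$ it exceeds $2^{cN}$ for a constant $c>0$ independent of $\mathcal A$. ∎

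### A.6 Proof of Theorem 5

Let $\delta=(\varepsilon/32)^2$. Put $\tau_0=0$, $J_k=1+\lfloor\delta\tau_k\rfloor$ and $\tau_{k+1}=\tau_k+J_k$. First consider the infinite chain that starts at $0$ and moves from $k$ to $k+1$ with probability $1/J_k$, staying put otherwise.

Let $U_k$ be the last time it is at $k$. Then $\Pr(k_t=k)=J_k\Pr(U_k=t)$. Also $U_k+1$ is a sum of independent geometric variables with means $J_0,\dots,J_k$. Hence

$$0\le\mathbb EU_k-\tau_k\le\delta\tau_k,\qquad\operatorname{Var}U_k\le(J_k-1)\tau_{k+1}\le3\delta\tau_k^2,$$

and so $\mathbb E|U_k-\tau_k|\le2\sqrt\delta\,\tau_k$.

The total error of the infinite chain is $\mathcal E=\sum_kJ_k\,\mathbb E|\gamma^{U_k}-\gamma^{\tau_k}|$. Since $\sum_kJ_k\mathbb E\gamma^{U_k}=\sum_t\gamma^t\le\sum_kJ_k\gamma^{\tau_k}$, we have

$$\mathcal E\le2\sum_kJ_k\,\mathbb E(\gamma^{\tau_k}-\gamma^{U_k})_+\le4\sqrt\delta\,(1-\gamma)\sum_kJ_k\tau_k\gamma^{\tau_k}.$$

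Every integer $t\in[\tau_k,\tau_{k+1})$ satisfies $t/2\le\tau_k\le t$. The last sum is therefore at most $\sum_tt\gamma^{t/2}\le4/(1-\gamma)^2$. This gives $\mathcal E\le\varepsilon/(2(1-\gamma))$.

Stop the chain at the first $m$ with $\tau_m\ge2H\lceil\log_2(4/\varepsilon)\rceil$. This adds an error of at most $\sum_{t\ge\tau_m}\gamma^{t/2}\le\varepsilon/(2(1-\gamma))$. The bound on $m$ follows from $\tau_1=1$ and $\tau_{k+1}\ge(1+\delta)\tau_k$.

For planning, take $H=\max\{2,1/(1-\gamma_1)\}$ and run the chain independently alongside the environment. Give state $(s,k)$ the reward $\sum_i\gamma_i^{\tau_k}R_i(s,a)$ for $k<m$, and terminate at $m$. Round each $\gamma_i^{\tau_k}$ to within $\varepsilon/\tau_m$.

The expected lifetime is $\tau_m$. So for every policy, including one that observes the chain, the expected total reward differs from the true welfare by at most $2\varepsilon\sum_i\|R_i\|_\infty/(1-\gamma_i)$. The new MDP is transient and has polynomial size. Linear programming finds an optimal policy for it, and this policy has the stated welfare. ∎

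### A.7 Proof of Proposition 1

Take a 3-CNF formula with $F$ clauses, and assign the $i$th prime $p_i$ to its $i$th variable. An integer $u$ encodes the assignment that makes variable $i$ true exactly when $p_i$ divides $u$. By the Chinese remainder theorem, every assignment is encoded by some $0\le u<\prod_ip_i$.

The agent starts in a state where it may wait or leave. Leaving takes it to a uniformly random clause. There it picks a literal of that clause, say on variable $i$, and enters position $0$ of a deterministic cycle of length $p_i$ reserved for that literal. Let $h=1$ at position $0$ of the cycle of a positive literal, and at the nonzero positions of the cycle of a negative literal. Let $h=0$ elsewhere.

Choose the least $K$ with $T=2^K\ge2+\prod_ip_i$. It is polynomial in the size of the formula. If the agent leaves at time $t\le T-2$, its best expected terminal reward is the fraction of clauses satisfied by the assignment $T-t-2$. Leaving later earns zero. So at the start state, $v_T=1$ if the formula is satisfiable, and $v_T\le1-1/F$ otherwise.

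Attach the alarm (5) with $\alpha=1-2^{-K-1}$ and $\beta=\alpha^2$. By Lemma 1, $W^*=f(T)+g(T)v_T$, where $g(T)\ge2^{-O(K)}$. Both $f(T)$ and $g(T)$ can be computed to polynomially many bits in polynomial time. An additive approximation of $W^*$ to within a suitable $2^{-O(K)}/F$ therefore decides satisfiability. ∎
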